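# Instance-Optimal Policy Evaluation with General Function Approximation: A Multiscale Martingale Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose the test functions in the martingale orthogonality conditions for policy evaluation. We construct them from data, as combinations of eligibility traces on many time scales. For any diffusion and any finite class of candidate value functions, the resulting model-free estimator has the approximation error of Monte Carlo, up to a factor $1+\varepsilon$, and the statistical complexity of the tabular model-based estimator, up to logarithmic factors. No TD($\lambda$) method has both properties. A second construction is optimal on every instance with a symmetric convex class: it reproduces, up to logarithmic factors, every constant-factor oracle inequality available to an agent who knows the dynamics. These results need no ellipticity, mixing or smoothness. They apply once there are enough episodes to estimate the distances between candidates. For nondegenerate diffusions on the torus in dimension $d\ge3$, the statistical error of every class $\mathcal J$ is of order $(\log|\mathcal J|)^{(d-2)/(d+2)}/n$ up to logarithmic factors, instead of the usual $\log|\mathcal J|/n$.

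***Keywords:*** Continuous time and space, policy evaluation, test function, general function approximation, oracle inequality, instance optimality.

## 1 Introduction

Policy evaluation (PE) is the task of estimating the value function of a fixed policy from sampled episodes. Monte Carlo regression converges to the best approximation in the chosen function class, but its targets are noisy. Temporal-difference (TD) methods reduce the noise, but they can amplify the approximation error. The TD($\lambda$) family of Sutton (1988) moves between the two. Jia and Zhou (2022) place these methods in one framework for diffusions, in which each method imposes a martingale orthogonality condition against a particular *test function*. They close by asking how test functions should be chosen optimally, and how the choice affects the rate of convergence.

The existing theory leaves two gaps. First, it treats approximation error and noise as quantities to be traded. Tsitsiklis and Van Roy (1997) and Kearns and Singh (2000) describe the role of $\lambda$, and Duan and Wainwright (2022) analyze multi-step kernel methods. Mou et al. (2023) show that the amplification is unavoidable when the data are independent transitions. Second, it does not say how much a model-free method loses against one that knows the dynamics. For finite chains without function approximation, Cheikhi and Russo (2023) trace the advantage of TD over Monte Carlo to the pooling of episodes that pass through a common state. In a large state space, episodes may never meet.

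The closest results in continuous time are those of Mou (2025, 2026). They give oracle inequalities in a Sobolev norm for linear and convex classes under uniform ellipticity, with constants depending on the model. The first paper also finds a noise term that grows sublinearly in the number of features. These papers cover single trajectories and off-policy control, respectively, which we do not. They do not address degenerate dynamics, nonconvex classes, or optimality on a given instance.

This paper closes both gaps for episodic on-policy evaluation, up to logarithmic factors. Our contributions are as follows.

(i) For an arbitrary finite class, we construct test functions with approximation factor $1+\varepsilon$ whose statistical error is governed by the Gaussian complexity of the tabular estimator (Theorem 1). A single value of $\lambda$ misses this by a polynomial factor (Example 1).

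(ii) We identify the quantity that determines the difficulty of an instance: the entropy of the part of the class that varies slowly along trajectories. It gives a model-free upper bound (Theorem 2). For symmetric convex classes it also gives a lower bound, valid even when the dynamics are known (Theorem 3). Hence, for guarantees with a constant approximation factor, knowing the dynamics is worth only logarithmic factors (Theorem 4).

(iii) Under a heat kernel bound, the statistical error is sublinear in the entropy of the class, for every class (Theorem 5). This yields the minimax rate, up to logarithms, for smooth value functions when the drift is merely measurable (Theorem 6).

The upper bounds require a minimum number of episodes, which depends on the noise level only logarithmically. The estimators for general classes are not computationally efficient.

Several tools are borrowed. The view of TD as an instrumental-variable method is due to Bradtke and Barto (1996). Estimation by pairwise tests follows Birgé (2006), and has been used for value functions by Xie and Jiang (2021) and van der Laan et al. (2026). Chaining and Sudakov's inequality are standard (Vershynin, 2018), and splitting a function with a resolvent is familiar from interpolation theory. White and White (2016) adapt $\lambda$ to the state. The new idea here is to give each *resolution of the function class* its own $\lambda$.

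Section 2 formulates the problem, and Section 3 shows why one time scale is not enough. Section 4 contains the main results. Section 5 gives extensions and applications, Section 6 discusses computation, and Section 7 concludes. The proofs are in the appendix.

## 2 Problem Formulation and Preliminaries

The letters $C$ and $c$ denote positive absolute constants unless stated otherwise, and $a\vee b=\max\{a,b\}$.

The state takes values in $\mathbb R^d$ or a torus and follows

$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad 0\le t\le T. \tag{1}$$

The initial law is arbitrary. We assume only that the coefficients are measurable and locally bounded and that (1) is well posed in the weak sense. In particular, $\sigma$ may be degenerate. The cumulative reward and the return are

$$R_t=\int_0^t r(s,X_s)\,ds+\varsigma B_t,\qquad G_t=R_T-R_t+h(X_T).$$

Here $r$ and $h$ are square integrable along $X$, $B$ is an independent Brownian motion, and $\varsigma\ge0$. Jia and Zhou (2022) consider $\varsigma=0$. We call $(r,h,\varsigma)$ a *reward model*. An episode reveals $X$, $R$ and $h(X_T)$, and episodes are independent.

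The value function is $J(t,x)=\mathbb E[G_t\mid X_t=x]$, and $M_t=J(t,X_t)+R_t$ is a square-integrable martingale. Weak uniqueness gives the martingale representation property (Jacod and Shiryaev, 2003, Theorem III.4.29). So $M$ has a continuous version, with quadratic variation $\int_0^t z_s\,ds$. When $J$ is smooth, $z=|\sigma^\top\nabla J|^2+\varsigma^2$.

For processes $y,y'$ write $\langle y,y'\rangle=\mathbb E\int_0^Ty_ty'_t\,dt$ and $\|y\|^2=\langle y,y\rangle$. We identify a function $g(t,x)$ with the process $g(t,X_t)$, and denote the Hilbert space of such functions by $\mathcal S$. The mean-square value error is $\operatorname{MSVE}(f)=\|f-J\|^2$.

The *Green operator* on $\mathcal S$ is $\mathcal Gg(t,x)=\mathbb E[\int_t^Tg(s,X_s)ds\mid X_t=x]$. Its norm is at most $T$. By the Markov property, for every adapted $y$,

$$\langle y,\mathcal Gg\rangle=\Big\langle \int_0^\cdot y_s\,ds,\ g\Big\rangle,\qquad\text{and so}\qquad \langle g,\mathcal Gg\rangle=\tfrac12\mathbb E\Big(\int_0^Tg\,dt\Big)^2\ge0. \tag{2}$$

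We use test functions of the form $\xi_t=\int_0^tw_s\,ds$ with $w$ adapted. Since $G_t-J(t,X_t)=M_T-M_t$, integration by parts gives

$$\int_0^Tw\,(G-f)\,dt=\int_0^Tw\,(J-f)\,dt+\int_0^T\xi\,dM. \tag{3}$$

The left side is observable and needs no smoothness of $f$. It is the integral of $\xi$ against the temporal differences $df+dR$, with the observed terminal reward in place of $f(T,X_T)$. Setting its mean to zero is the martingale orthogonality condition. Thus $w$ determines the bias and $\xi$ determines the noise.

For $g\in\mathcal S$ and a decay rate $\beta\ge0$, define the trace, its derivative and its energy by

$$(\xi^\beta g)_t=\int_0^te^{-\beta(t-s)}g(s,X_s)\,ds,\qquad w^\beta g=g-\beta\xi^\beta g,\qquad \mathcal E_\beta(g)=\langle w^\beta g,g\rangle .$$

The energy is small when $g(t,X_t)$ changes little over times of order $1/\beta$.

**Proposition 1.** *Let $\beta>0$, $\xi=\xi^\beta g$ and $w=w^\beta g$.*

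*(a) On every path, with integrals over $[0,T]$,*

$$\int w^2\le\int wg,\qquad \int w^2+\int(\beta\xi)^2\le\int g^2,\qquad \sup_t\xi_t^2\le\frac1{2\beta}\int g^2,\qquad \int\xi^2\le T^2\int g^2 .$$

*Moreover, $\int(\beta\xi^\beta g)^2$ is nondecreasing in $\beta$.*

*(b) The function $q=(I+\beta\mathcal G)^{-1}g$ satisfies $\|q\|^2\le\langle q,g\rangle=\mathcal E_\beta(g)$. Also, $\|\beta\xi\|^2\le\beta\,\|\mathcal G^*g\|\,\|g\|$.*

The learner is given a finite class $\mathcal J\subset\mathcal S$ with $|\mathcal J|\ge2$, and a resolution $\rho>0$. An infinite class, such as a family of neural networks, is replaced by a net. Let

$$A=\min_{f\in\mathcal J}\operatorname{MSVE}(f),\qquad \mathcal D=\Big\{\frac{g}{\|g\|\vee\rho}:g\in\mathcal J-\mathcal J\Big\},\qquad \mathcal C=\operatorname{conv}\mathcal D .$$

**Assumption 1.** There is $K\ge1$ such that $\int_0^Tg^2dt\le K(\|g\|\vee\rho)^2$ almost surely, for every $g\in\mathcal J-\mathcal J$.

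**Assumption 2.** For some $v>0$, we have $\mathbb E\int_0^T(z_t-v)^+dt\le\rho\sqrt{v/K}$.

Every bounded class satisfies Assumption 1 with $K$ of order $\rho^{-2}$, and smooth classes satisfy it with a smaller $K$. A subset of the span of orthonormal features $\phi$ satisfies it with $K=\operatorname{ess\,sup}\int|\phi|^2dt$, for every $\rho$. Assumption 2 holds whenever $z\le v$. The slack in it lets the upper and lower bounds refer to the same family of reward models.

We have $2n$ episodes. Let $D$ be the diameter of $\mathcal J$ in $\|\cdot\|$. Fix an integer $N$ and decay rates such that

$$2^N\ge n\Big(1+\frac{D+T\sqrt v}{\rho}\Big),\qquad \beta_k=\frac{2^k}{nT},\quad k=0,\dots,N. \tag{4}$$

We abbreviate $\xi^k=\xi^{\beta_k}$ and $w^k=w^{\beta_k}$. The logarithmic losses in our main results are powers of $N$.

## 3 Test Functions with a Single Time Scale

For a linear class with features $\phi$, the method CTD($\lambda$) of Jia and Zhou (2022) uses the test function $\xi^\beta\phi$ with $\lambda=e^{-\beta}$. At $\beta=0$ we have $w=\phi$, which is Monte Carlo regression. The following example shows that every $\beta$ can be a poor choice.

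**Example 1.** Let $T=1$ and $a=\sqrt L$. Let $dX=\sqrt{2a}\,dW$ on $(\mathbb R/2\pi\mathbb Z)^L$, with a uniform initial law. Take the orthonormal features $\phi_0=1$ and $\phi_i=\sqrt2\cos x_i$ for $1\le i\le L$. The population equations decouple across these features.

First let $J(t,x)=e^{-\beta t}=w^\beta\phi_0$. The method converges to the constant $\|J\|^2/\langle J,1\rangle$. The ratio of its MSVE to the smallest possible one is

$$\frac{\|J\|^2}{\langle J,1\rangle^2}=\frac\beta2\coth\frac\beta2\ge\frac\beta2 .$$

Next let $J=0$ and $\varsigma=1$. The asymptotic variance of the $i$th coefficient is $\|\xi^\beta\phi_i\|^2/\mathcal E_\beta(\phi_i)^2$. For $i\ge1$ and $\beta\le a$, this is at least

$$\|\xi^\beta\phi_i\|^2=\int_0^1\!\int_0^t\!\int_0^t e^{-\beta(2t-s-s')-a|s-s'|}\,ds\,ds'\,dt\ge\frac{c}{(1+\beta)a}.$$

The total variance is then at least $c\sqrt L/(1+\beta)$. So for every $\beta$, either the approximation factor or the variance is at least $cL^{1/4}$.

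An agent who knows the dynamics can do better. By (2),

$$\mathcal G^*g(t,X_t)=\mathbb E\Big[\int_0^tg(s,X_s)\,ds\ \Big|\ X_t\Big].$$

This is the Monte Carlo test function averaged over all paths leading to the current state, which is the expected trace of van Hasselt et al. (2021). It has the same bias as Monte Carlo. In Example 1 its total variance is $\sum_i\|\mathcal G^*\phi_i\|^2\le1+L/a^2=2$.

For a general class, the corresponding quantity is the Gaussian complexity

$$\omega=\mathbb E\max_{g\in\mathcal D}\mathcal N(\mathcal G^*g),$$

where $\mathcal N$ is the isonormal Gaussian process on $\mathcal S$. To interpret it, note that for a finite chain with noise rate $v$, the tabular estimate of $J$ has asymptotic covariance $v\mathcal G\mathcal G^*/n$. The usual bound for projecting such an estimate onto $\mathcal J$ has remainder of order $\rho^2+v\omega^2/n$. We always have $\omega^2\le4T^2\log|\mathcal J|$, and $\omega^2\le2$ for every class in the span of Example 1.

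## 4 Multiscale Test Functions

Split the episodes into two batches of size $n$. Let $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ be the empirical inner product and norm on batch $i$. For $g\in\mathcal J-\mathcal J$ put

$$\ell_g=\|g\|_1\vee\rho,\qquad \hat g=\frac{g}{2\ell_g},\qquad \hat{\mathcal D}=\{\hat g:g\in\mathcal J-\mathcal J\}.$$

Order each pair of distinct candidates once, as $(f,f')$, and write $g=f-f'$. The first batch is used to choose a test function for the pair, with derivative $w_g$. The second batch evaluates the orthogonality condition at the midpoint:

$$S(f,f')=\Big\langle w_g,\ G-\frac{f+f'}2\Big\rangle_2 .$$

A positive value favors $f$. Ties and other arbitrary choices are resolved by a fixed measurable rule.

### 4.1 Monte Carlo approximation error with tabular complexity

We write $\hat g$ as a sum of successively finer corrections. Coarse corrections are few, so we can afford a long memory for them. Fine corrections are numerous, but we choose them to oscillate quickly, so that a short memory loses little.

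Given $\varepsilon\in(0,1]$, let $\varepsilon_1=c_1\varepsilon$ for a small absolute constant $c_1$, and let $u=\varepsilon_1/(3(N+1))$. The *chained TD estimator* is defined as follows.

1. Let $d_k(g)=\|\beta_k\xi^kg\|_1$. For $1\le k\le N$, take a maximal set $P_k\subset\hat{\mathcal D}$ that contains $0$ and has pairwise $d_k$-distances greater than $u$. Let $\pi_k\hat g$ be a $d_k$-nearest point of $P_k$. Set $P_0=\{0\}$, $\pi_0\hat g=0$ and $\pi_{N+1}\hat g=\hat g$.

2. Set $w_g=\sum_{k=0}^Nw^k(\pi_{k+1}\hat g-\pi_k\hat g)$.

3. Set $\hat\Delta(f,f')=-4\ell_gS(f,f')$, and extend $\hat\Delta$ antisymmetrically to all pairs. Output
$$\hat f\in\arg\min_{f\in\mathcal J}\ \max_{f'\in\mathcal J}\big\{\hat\Delta(f,f')-10\varepsilon_1\ell_{f-f'}^2\big\}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge CK(N/\varepsilon)^4(N+\log|\mathcal J|)$. Then the chained TD estimator satisfies*

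$$\mathbb E\operatorname{MSVE}(\hat f)\le(1+\varepsilon)A+\varepsilon\rho^2+\frac{CN^4}{\varepsilon^3}\,\frac{v\,\omega^2}{n}.$$

The bound involves $\mathcal G^*$, although the estimator never estimates a conditional expectation. Up to the factors involving $N$ and $\varepsilon$, the condition on $n$ is the usual one for estimating the distances within $\mathcal J$ from states alone.

### 4.2 The slow entropy of a class

The complexity $\omega$ can be improved. If an error has a noticeable fast component, a short trace can detect it, and its slow component need not be estimated separately. Only errors that are almost entirely slow require a long memory.

Fix $\gamma\in(0,1/2]$ and put $\delta^2=1/(32N)$. For $1\le k\le N$, let $m_k$ be the largest size, capped at $|\mathcal J|^2$, of a subset of

$$\{g\in\mathcal C:\ \mathcal E_{\beta_k}(g)\le\gamma\}$$

whose pairwise distances in $\|\cdot\|$ exceed $\delta$. The *slow entropy* is

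$$\mathsf H(\gamma)=\max_{1\le k\le N}\frac{\log m_k}{\beta_k^2}.$$

The *coded TD estimator* is defined as follows.

1. Let $\hat{\mathcal C}=\operatorname{conv}\hat{\mathcal D}$ and $\hat{\mathcal C}_k=\{g\in\hat{\mathcal C}:\langle w^kg,g\rangle_1\le\gamma/2\}$. Let $\hat m_k$ be the largest size, capped at $|\mathcal J|^2$, of a subset of $\hat{\mathcal C}_k$ whose pairwise distances in $\|\cdot\|_1$ exceed $\sqrt2\delta$. Put $\hat m_{N+1}=|\mathcal J|^2$.

2. Let $\mathcal P=\{\hat g:\|g\|_1\ge\rho\}$. A *code* consists of a level $k\in\{0,\dots,N\}$ with $\hat m_{k+1}\ge2$, and a map $\pi:\mathcal P\to\hat{\mathcal C}$ taking at most $\hat m_{k+1}$ values. Its payoff at $\hat g$ is
$$2\langle w^k\pi(\hat g),\hat g\rangle_1-\|w^k\pi(\hat g)\|_1^2 .$$
Choose a finite mixture of codes that maximizes the smallest average payoff over $\mathcal P$. Let $w_g$ be the average of $w^k\pi(\hat g)$ under this mixture.

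3. For each pair with $\|f-f'\|_1\ge\rho$, say that $f$ beats $f'$ if $S(f,f')>0$, and that $f'$ beats $f$ otherwise. Output a candidate that minimizes the largest $\|\cdot\|_1$-distance to a candidate that beats it. An empty maximum is zero.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $n\ge CK(N/\gamma)^2(N+\log|\mathcal J|)$. Then the coded TD estimator satisfies*

$$\mathbb E\operatorname{MSVE}(\hat f)\le C\Big(\frac N\gamma A+\rho^2+\frac{N^2}{\gamma^2}\,\frac{v\,\mathsf H(\gamma)}n\Big).$$

### 4.3 Optimality on every instance

Fix the dynamics (1), the initial law and the number $v$. Let $\mathcal K\subset\mathcal S$ be convex and symmetric about zero, with $\mathcal J\subset\mathcal K$. Examples are linear spaces, Hölder and Besov balls, balls of reproducing kernel Hilbert spaces, and two-layer networks of unrestricted width with an $\ell_1$ bound on the outer weights.

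Let $\kappa\ge1$. We say that $n_0$ episodes *suffice with known dynamics* if some estimator $\tilde J$ based on $n_0$ episodes satisfies

$$\mathbb E\operatorname{MSVE}(\tilde J)\le\kappa\inf_{f\in\mathcal K}\operatorname{MSVE}(f)+\frac{\rho^2}{2^{15}N} \tag{5}$$

for every reward model that satisfies Assumption 2. The estimator may be designed for the given $b$, $\sigma$, initial law, $v$ and $\mathcal K$. It may output any function.

**Theorem 3.** *Let $\gamma=2^{-13}/(\kappa N)$. If $n_0$ episodes suffice with known dynamics, then*

$$v\,\mathsf H(\gamma)\le\tfrac12\gamma\rho^2\,\big(n_0\vee\gamma K\log|\mathcal J|\big).$$

Combining this with Theorem 2 gives the main result.

**Theorem 4.** *Suppose that Assumption 1 holds and that $n_0$ episodes suffice with known dynamics. Let*

$$n\ge\kappa N^3n_0\qquad\text{and}\qquad n\ge CK\kappa^2N^4(N+\log|\mathcal J|).$$

*Then, for every reward model that satisfies Assumption 2, the coded TD estimator with $\gamma=2^{-13}/(\kappa N)$ satisfies*

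$$\mathbb E\operatorname{MSVE}(\hat f)\le C\big(\kappa N^2A+\rho^2\big).$$

If $\mathcal J$ is a $\rho/(\sqrt\kappa N)$-net of $\mathcal K$, then $A$ can be replaced by the infimum over $\mathcal K$. For constant $\kappa$, the approximation factor, the remainder and the number of episodes are then all within powers of $N$ of those in (5), subject to the second condition on $n$.

The comparison holds for each diffusion and each class separately. The coded estimator uses only $\mathcal J$, $\rho$, $\kappa$, $N$ and the data. The worst case in (5) includes noisy rewards, as it must: with known dynamics and noiseless rewards, the problem is one of interpolation.

## 5 Extensions and Applications

### 5.1 Discrete observations and non-Markovian states

Suppose that $X$ and $R$ are observed on a uniform grid of mesh $\Delta t$. Replace time integrals by left Riemann sums, including those in MSVE and $\mathcal G$. Define

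$$\xi_i=\frac{\xi_{i-1}+g_i\Delta t}{1+\beta\Delta t},\qquad \xi_{-1}=0,\qquad w_i=g_i-\beta\xi_i .$$

Then $\xi_i=\sum_{j\le i}w_j\Delta t$ and $\sum_{j\le i}w_j\xi_j\Delta t\ge\xi_i^2/2$. Hence the duality and positivity in (2), identity (3) and Proposition 1 remain valid. The proofs of Theorems 1 and 2 use no other property of the traces. Both theorems therefore hold with constants independent of $\Delta t$.

For a non-Markovian process, let $\mathcal S$ be the space of all square-integrable adapted processes, and define $J$ and $\mathcal G$ by conditioning on the whole past. Provided $M$ is continuous and satisfies Assumption 2, the same proofs give Theorems 1 and 2 for path-dependent candidates.

### 5.2 Sublinear dependence on the entropy

Let $\mu_t$ be the law of $X_t$. Suppose that for $s<t$ the law of $(X_s,X_t)$ has a density $p_{s,t}$ with respect to $\mu_s\otimes\mu_t$, and that

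$$\iint p_{s,t}^2\,d\mu_s\,d\mu_t\le C_*(t-s)^{-Q/2}. \tag{6}$$

This holds with $Q=d$ if the transition densities are $O((t-s)^{-d/2})$ and the marginal densities are bounded below.

**Theorem 5.** *Under (6), every finite class satisfies*

$$\omega^2\le C'\begin{cases}1,&Q<2,\\ \log(2+\log|\mathcal J|),&Q=2,\\ (\log|\mathcal J|)^{(Q-2)/(Q+2)},&Q>2,\end{cases}$$

*where $C'$ depends only on $C_*$, $Q$ and $T$.*

No smoothness of the candidates is assumed. The gain comes from the process, which admits only a limited number of slowly varying functions.

### 5.3 Smooth values under a measurable drift

Let $T=1$ and $dX=b(t,X)dt+dW$ on the torus of dimension $d\ge3$, with a uniform initial law. Let $b$ be measurable with $|b|\le1$, and let $\varsigma\le1$. Suppose that $J$ lies in the unit ball of the parabolic Hölder space $C^{\alpha/2,\alpha}$, where $\alpha$ is not an integer.

**Theorem 6.** *If $\alpha>1+\sqrt{1+d}$, then the chained TD estimator on a suitable net satisfies*

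$$\mathbb E\operatorname{MSVE}(\hat f)\le C_{d,\alpha}(\log n)^4\,n^{-2\alpha/(2\alpha+d-2)},\qquad n\ge2,$$

*uniformly over these models. Every estimator has worst-case risk at least $c_{d,\alpha}n^{-2\alpha/(2\alpha+d-2)}$.*

Regression on the same ball from $n$ noisy point evaluations has rate $n^{-2\alpha/(2\alpha+d+2)}$. Observing episodes lowers the effective dimension by four.

## 6 Some Algorithmic Aspects

Both estimators enumerate pairs of candidates, and the coded estimator also solves a large game. For linear classes there is a more concrete form of the idea, in which the decay rate is a matrix. For vector-valued processes, $\|\cdot\|^2$ denotes the sum over coordinates.

**Proposition 2.** *Let $\phi$ be a vector of $L$ orthonormal features, and let $\epsilon>0$. There is a symmetric positive definite matrix $\Lambda$ such that*

$$\dot\xi=w:=\phi-\Lambda\xi,\quad \xi_0=0,\qquad \Lambda^{-2}=4\,\mathbb E\int_0^T\xi\xi^\top dt+\frac\epsilon LI .$$

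*The matrix $\Gamma=\mathbb E\int_0^Tw\phi^\top dt$ is invertible. The solution of $\mathbb E\int_0^Tw(G-\theta^\top\phi)dt=0$ satisfies*

$$\operatorname{MSVE}(\theta^\top\phi)\le\tfrac43\min_{\theta'}\operatorname{MSVE}(\theta'^\top\phi),\qquad\text{and}\qquad \|\Gamma^{-1}\xi\|^2\le16\|\mathcal G^*\phi\|^2+\epsilon .$$

When $J$ lies in the span and $z\le v$, the asymptotic variance of this method is at most $v\|\Gamma^{-1}\xi\|^2$. In Example 1 it has approximation factor at most $4/3$ and variance at most $32+\epsilon$, for every $L$. The equation for $\Lambda$ involves only observable second moments. We do not analyze an iteration for solving it.

## 7 Conclusions

Test functions that match the length of their memory to the resolution of the function class remove, up to logarithmic factors, the trade-off between Monte Carlo approximation and tabular noise. For symmetric convex classes, they are nearly as accurate as any method that knows the dynamics and tolerates misspecification.

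Several questions remain open. We do not know whether Theorem 4 extends to nonconvex classes, or whether its powers of $N$ and $\kappa$ can be reduced. It would also be useful to obtain these guarantees from a single trajectory, or with an efficient algorithm built on a regression oracle.

## Appendix A: A Summary of the Methods

| Method | Class | Approximation factor | Statistical term, times $n/v$ |
|---|---|---|---|
| CTD($e^{-\beta}$), $\beta\le\sqrt L$ | Example 1 | at least $\beta/2$ | at least $c\sqrt L/(1+\beta)$ |
| Matrix decay rate | linear | at most $4/3$ | at most $16\Vert\mathcal G^*\phi\Vert^2+\epsilon$ |
| Chained TD | any finite class | $1+\varepsilon$ | $CN^4\varepsilon^{-3}\omega^2$ |
| Coded TD | any finite class | $CN/\gamma$ | $CN^2\gamma^{-2}\mathsf H(\gamma)$ |

The first two rows are asymptotic. The last two are finite-sample bounds and omit the term in $\rho^2$.

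## Appendix B: Proofs of Statements

### Proof of Proposition 1

(a) Since $\dot\xi=w$, we have $\int_0^tw\xi=\xi_t^2/2\ge0$. Together with $g=w+\beta\xi$, this gives the first two inequalities, and also $\int(\beta\xi)^2\le\int\beta\xi g$. The third follows from $4\beta w\xi\le g^2$. The fourth follows from $\xi=\int_0^\cdot w$ and $\int w^2\le\int g^2$.

The operator $U_\beta=\beta\xi^\beta$ is thus a contraction on $L^2[0,T]$. For $\beta<\beta'$ and $\theta=\beta/\beta'$, the resolvent identity gives $U_\beta=(\theta I+(1-\theta)U_\beta)U_{\beta'}$. This proves the monotonicity.

(b) By (2) and the Lax–Milgram theorem, $I+\beta\mathcal G$ is invertible, and $\|q\|^2\le\langle q,g\rangle$. Using (2) again,

$$\mathcal E_\beta(g)=\langle w,q+\beta\mathcal Gq\rangle=\langle w+\beta\xi,q\rangle=\langle g,q\rangle .$$

Therefore $\|\beta\xi\|^2\le\langle\beta\xi,g\rangle=\langle g,g-q\rangle=\beta\langle\mathcal G^*g,q\rangle$. Finally, $\|q\|\le\|g\|$. ∎

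### Two lemmas

Both lemmas are stated under Assumptions 1 and 2, for an accuracy $\eta\in(0,1/2]$ satisfying

$$n\ge C_0K\eta^{-2}(N+\log|\mathcal J|) \tag{7}$$

with $C_0$ large. In particular,

$$K\log(2|\mathcal J|^2)\le\eta^2n. \tag{8}$$

Every $p\in\mathcal C$ has $\|p\|\le1$ and $\int p^2dt\le K$ almost surely. Let $E_i$ be the event that $\langle y,y'\rangle_i$ is within $\eta$ of $\langle y,y'\rangle$ whenever $(y,y')$ is one of

$$(p,p'),\qquad(w^kp,p'),\qquad(w^kp,w^kp'),\qquad\text{with } p,p'\in\mathcal C,\ 0\le k\le N.$$

Put $E=E_1\cap E_2$.

**Lemma 1.** *We have $\mathbb P(E^c)\le4^{-N}$. On $E_1$, every $g\in\mathcal J-\mathcal J$ satisfies*

$$\tfrac12(\|g\|\vee\rho)^2\le\ell_g^2\le2(\|g\|\vee\rho)^2\qquad\text{and}\qquad\hat g\in\mathcal C .$$

*On $E_i$, every $p\in2\mathcal C$ satisfies $\big|\|\beta_k\xi^kp\|_i^2-\|\beta_k\xi^kp\|^2\big|\le16\eta$.*

*Proof.* By bilinearity it is enough to consider $p,p'\in\mathcal D$. By Proposition 1(a), each variable $Y=\int yy'dt$ satisfies $Y^2\le\int p^2\int p'^2$. So $|Y|\le K$ and $\mathbb EY^2\le K$. Bernstein's inequality bounds each failure probability by $2e^{-n\eta^2/(4K)}$. There are at most $6(N+1)|\mathcal J|^4$ such events, and (7) gives the first claim.

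On $E_1$ we have $|\|g\|_1^2-\|g\|^2|\le\eta(\|g\|\vee\rho)^2$, which gives the bounds on $\ell_g$. Then $\hat g$ is an element of $\mathcal D$ multiplied by a number in $[0,1]$, and $0\in\mathcal D$. The last claim follows by expanding $\beta_k\xi^kp=p-w^kp$. ∎

Let $Z_k(p)$ be the average of $\int_0^T\xi^kp\,dM$ over the second batch.

**Lemma 2.** *Let $p_1,\dots,p_m\in2\mathcal C$ be nonrandom, with $m\le|\mathcal J|^2$. Suppose that $\|\beta_k\xi^kp_j\|\le a$ for all $j$, where $a^2\ge\eta$. Then*

$$\mathbb E\max_jZ_k(p_j)^2\le C\Big(\frac{va^2\log(2m)}{n\beta_k^2}+\frac{\eta^2\rho^2}{a^2}\Big).$$

*For $k=N$, the first term in the parentheses is at most $a^2\eta^2\rho^2$.*

*Proof.* Run the episodes one after another. Then $nZ_k(p_j)$ is the terminal value of a continuous square-integrable martingale $Y^j$ starting at zero. Let $Y^*=\max_j\sup_t|Y^j_t|$, and let $V$ be the largest of the $m$ terminal quadratic variations.

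We use Burkholder's (1973) good-$\lambda$ argument. Stop when $\max_j|Y^j|$ first reaches $x$, and apply the exponential martingale inequality to each subsequent increment. This gives

$$\mathbb P(Y^*>2x,\ V\le\vartheta x^2)\le2me^{-1/(2\vartheta)}\,\mathbb P(Y^*\ge x).$$

Take $1/\vartheta=2\log(16m)$ and integrate against $2x\,dx$. Since $\mathbb E(Y^*)^2<\infty$ by Doob's inequality, we obtain $\mathbb E(Y^*)^2\le16\log(16m)\,\mathbb EV$.

Write $\beta=\beta_k$. Using $z\le v+(z-v)^+$, Proposition 1(a) and Assumption 2,

$$\frac{\mathbb EV}n\le\frac v{\beta^2}\,\mathbb E\max_j\|\beta\xi^kp_j\|_2^2+\frac{2K}\beta\,\rho\sqrt{v/K}.$$

The maximum is at most $a^2+16\eta$ on $E_2$, and at most $4K$ always. As $4^{-N}\le1/n\le\eta/K$, its mean is at most $21a^2$. The last term is at most $va^2/\beta^2+K\rho^2/a^2$. Now apply (8). The final statement follows from (8) and $\beta_N\ge\sqrt v/\rho$. ∎

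In the next two proofs, $f^*$ minimizes MSVE over $\mathcal J$, and $e=J-f^*$. Thus $\mathbb E\|e\|_2^2=A$. For a pair $(f,f')$ containing $f^*$, identity (3) gives

$$S(f,f')=\langle w_g,\ e\pm\ell_g\hat g\rangle_2+Z_g. \tag{9}$$

The sign is $+$ if $f=f^*$ and $-$ if $f'=f^*$. The term $Z_g$ is the second-batch average of $\int\xi\,dM$ for the test function of the pair. Put $\Xi=\max_g|Z_g|$. We apply Lemma 2 conditionally on the first batch, on the event $E_1$. By (4) and Lemma 1,

$$\mathbb E\big[\operatorname{MSVE}(\hat f)1_{E^c}\big]\le4^{-N}(2A+2D^2)\le2(A+\rho^2)/n^2. \tag{10}$$

### Proof of Theorem 1

Take $\eta=u^2/32$, so that (7) holds. Call $p_k=\pi_{k+1}\hat g-\pi_k\hat g$ the $k$th link. On $E_1$, every link lies in $2\mathcal C$.

*Step 1: bias.* For $k\ge1$, maximality of $P_k$ gives $d_k(\hat g-\pi_k\hat g)\le u$. This also holds for $k=0$, because $d_0(\hat g)\le\beta_0T/2\le u$. By Proposition 1(a), $d_k\le d_{k+1}$. Hence $d_k(p_k)\le2u$.

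By Lemma 1, $\|\beta_k\xi^kp_k\|\le3u$ on $E_1$, and $\|\beta_k\xi^kp_k\|_2\le3u$ on $E$. Since $\hat g-w_g=\sum_k\beta_k\xi^kp_k$,

$$\|w_g-\hat g\|_2\le\varepsilon_1\quad\text{on }E. \tag{11}$$

*Step 2: noise.* Work on $E_1$, and let $p$ be the difference of two distinct points of $P_k$. Lemma 1 and Proposition 1(b) give

$$u^2/2\le\|\beta_k\xi^kp\|^2\le2\beta_k\|\mathcal G^*p\|.$$

Sudakov's inequality states that $m$ points of a Hilbert space at mutual distance at least $s$ have Gaussian complexity at least $cs\sqrt{\log m}$. Since $P_k\subset\mathcal C$, and taking a convex hull does not change $\omega$,

$$\log|P_k|\le C\beta_k^2\omega^2/u^4 .$$

For $k<N$ there are at most $|P_k||P_{k+1}|$ different links, and they vanish if this number is one. At every level there are at most $|\mathcal J|^2$ links. Lemma 2 with $a=3u$ therefore bounds the conditional mean of $\max_gZ_k(p_k)^2$ by $C(v\omega^2/(u^2n)+u^2\rho^2)$, for all $k\le N$. As $Z_g=\sum_kZ_k(p_k)$,

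$$\mathbb E[\Xi^21_{E_1}]\le C\Big(\frac{N^4v\omega^2}{\varepsilon_1^2n}+\varepsilon_1^2\rho^2\Big). \tag{12}$$

*Step 3: selection.* Let $\zeta=\max_{p\in\mathcal D}|\langle p,e\rangle_2-\langle p,e\rangle|$. For independent random vectors $Y_i\in\mathbb R^m$, Nemirovski's inequality (Bühlmann and van de Geer, 2011, Lemma 14.24) states that

$$\mathbb E\max_j\Big|\sum_i(Y_{ij}-\mathbb EY_{ij})\Big|^2\le8\log(2m)\,\mathbb E\max_j\sum_iY_{ij}^2 .$$

Since $(\int pe)^2\le K\int e^2$, this and (8) give $\mathbb E\zeta^2\le8\eta^2A$.

Put $\Delta(f,f')=\operatorname{MSVE}(f)-\operatorname{MSVE}(f')$. For a pair containing $f^*$, this equals $-4\ell_g\langle\hat g,e\pm\ell_g\hat g\rangle$. On $E$ we have $\|\hat g\|_2\le1$. So (9) and (11) give

$$|\hat\Delta-\Delta|\le4\ell_g\big(\varepsilon_1\|e\|_2+\varepsilon_1\ell_g+\zeta+\eta\ell_g+\Xi\big)\le10\varepsilon_1\ell_g^2+U,$$

where $U=2(\varepsilon_1\|e\|_2+\zeta+\Xi)^2/\varepsilon_1$.

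Since $\Delta(f^*,\cdot)\le0$, the selection criterion is at most $U$ at $f^*$, and hence at $\hat f$. Therefore $\Delta(\hat f,f^*)\le2U+20\varepsilon_1\ell_{\hat f-f^*}^2$. Lemma 1 gives $\ell_{\hat f-f^*}^2\le2\rho^2+4\operatorname{MSVE}(\hat f)+4A$. Thus, on $E$,

$$(1-80\varepsilon_1)\operatorname{MSVE}(\hat f)\le(1+80\varepsilon_1)A+40\varepsilon_1\rho^2+2U .$$

By (12) and the bound on $\zeta$,

$$\mathbb E[U1_E]\le C\varepsilon_1(A+\rho^2)+\frac{CN^4v\omega^2}{\varepsilon_1^3n}.$$

Add (10) and take $c_1$ small enough. ∎

### Proof of Theorem 2

Put $\gamma_1=\gamma\delta^2$ and $\eta=\gamma_1/12$, so that (7) holds. If $\mathcal P$ is empty, then $\ell_{\hat f-f^*}=\rho$ and (14) below holds with $\Xi=0$. So suppose that $\mathcal P$ is nonempty.

*Step 1: every distribution on $\mathcal P$ admits a code with mean payoff at least $\gamma_1$.* Fix the first batch. Draw $\hat g$ from the given distribution, and write $\mathsf E$ for the corresponding expectation. Suppose that every code has mean payoff below $\gamma_1$.

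We construct successively coarser partitions $\mathcal A_N,\dots,\mathcal A_0$ of $\mathcal P$ such that $p_k=\mathsf E[\hat g\mid\mathcal A_k]$ is a code of level $k$ and

$$\mathsf E\|p_k\|_1^2\ge\frac14-\frac{N-k}{8N}. \tag{13}$$

Start with the partition into points, so that $p_N=\hat g$ and $\|p_N\|_1=1/2$.

Suppose that $p_k$ has been constructed. Conditioning on $\mathcal A_k$ and using Proposition 1(a), its mean payoff is

$$\mathsf E\big[2\langle w^kp_k,p_k\rangle_1-\|w^kp_k\|_1^2\big]\ge\mathsf E\langle w^kp_k,p_k\rangle_1 .$$

So the right side is below $\gamma_1$. For $k\ge1$, Markov's inequality shows that $p_k\notin\hat{\mathcal C}_k$ with probability at most $2\delta^2$.

Take a maximal subset of $\hat{\mathcal C}_k$ that contains $0$ and has pairwise $\|\cdot\|_1$-distances greater than $\sqrt2\delta$. Let $\bar p_k$ be its point nearest to $p_k$. Since $\|p_k\|_1\le1/2$,

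$$\mathsf E\|p_k-\bar p_k\|_1^2\le2\delta^2+\tfrac14\cdot2\delta^2\le\frac1{8N}.$$

By (13), $\bar p_k$ is not identically zero, so $\hat m_k\ge2$. Let $\mathcal A_{k-1}$ be the partition generated by $\bar p_k$. It is coarser than $\mathcal A_k$ and has at most $\hat m_k$ cells. Since $\hat{\mathcal C}$ is convex, $p_{k-1}$ is a code of level $k-1$. Conditional expectation is an orthogonal projection, so

$$\mathsf E\|p_k\|_1^2-\mathsf E\|p_{k-1}\|_1^2=\mathsf E\|p_k-p_{k-1}\|_1^2\le\mathsf E\|p_k-\bar p_k\|_1^2\le\frac1{8N}.$$

This proves (13) for $k-1$.

At level zero, Proposition 1(a) gives $\langle w^0p_0,p_0\rangle_1\ge(1-1/n)\|p_0\|_1^2$. By (13), the mean payoff of $p_0$ is at least $1/16>\gamma_1$. This is a contradiction.

*Step 2: one mixture works for all pairs.* The payoff vectors of the codes form a compact subset of $\mathbb R^{\mathcal P}$, so their convex hull is compact. By Step 1 and the minimax theorem, the hull contains a vector whose coordinates are all at least $\gamma_1$. The chosen mixture therefore has average payoff at least $\gamma_1$ at every $\hat g\in\mathcal P$.

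On $E$ we have $\hat{\mathcal C}\subset\mathcal C$, so evaluating a payoff on the second batch changes it by at most $6\eta$. By Jensen's inequality,

$$2\langle w_g,\hat g\rangle_2-\|w_g\|_2^2\ge\gamma_1/2 .$$

Combine this with (9) and $|\langle w_g,e\rangle_2|\le\frac12\ell_g\|w_g\|_2^2+\|e\|_2^2/(2\ell_g)$. We obtain

$$\pm S(f,f')\ge\frac{\gamma_1\ell_g}4-\frac{\|e\|_2^2}{2\ell_g}-\Xi .$$

Thus $f^*$ wins whenever $\ell_g^2>4\|e\|_2^2/\gamma_1+64\Xi^2/\gamma_1^2$.

If $\|\hat f-f^*\|_1\ge\rho$, then one of these two candidates beats the other. Their distance is then at most the larger of their two selection criteria, which is that of $f^*$. Hence, on $E$,

$$\ell_{\hat f-f^*}^2\le\rho^2+\frac{4\|e\|_2^2}{\gamma_1}+\frac{64\,\Xi^2}{\gamma_1^2}. \tag{14}$$

*Step 3: noise.* Work on $E_1$. Every $p\in\hat{\mathcal C}_k$ has $\mathcal E_{\beta_k}(p)\le\gamma/2+\eta\le\gamma$. An empirical squared distance above $2\delta^2$ implies a true squared distance above $2\delta^2-4\eta\ge\delta^2$. Therefore $\hat m_k\le m_k$ for $k\le N$.

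Apply Lemma 2 with $a=1$ to the values of a code $(k,\pi)$. If $k<N$, then $m_{k+1}\ge2$, so $\log(2m_{k+1})/\beta_k^2\le8\mathsf H(\gamma)$. If $k=N$, use the last statement of the lemma. In both cases the conditional mean of $\max_{\hat g}Z_k(\pi(\hat g))^2$ is at most $C(v\mathsf H(\gamma)/n+\eta^2\rho^2)$.

Since $Z_g$ is the average of $Z_k(\pi(\hat g))$ under a mixture that does not depend on $g$, Jensen's inequality gives the same bound for $\mathbb E[\Xi^21_{E_1}]$. On $E$ we have $\operatorname{MSVE}(\hat f)\le2A+4\ell_{\hat f-f^*}^2$. The theorem follows from (14), (10) and $\gamma_1=\gamma/(32N)$. ∎

### Proof of Theorem 3

Fix $k$ with $m=m_k\ge2$, and write $\beta=\beta_k$. Choose $p_1,\dots,p_m\in\mathcal C$ with mutual distances greater than $\delta$ and $\mathcal E_\beta(p_j)\le\gamma$. Since $\mathcal K$ is convex and symmetric, it contains $(\rho/2)\mathcal C$. Define

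$$g_j=\frac\rho2p_j\in\mathcal K,\qquad q_j=(I+\beta\mathcal G)^{-1}g_j .$$

By Proposition 1(b), $\|q_j\|^2\le\langle q_j,g_j\rangle\le\gamma\rho^2/4$.

Consider the reward model $r_j=\beta q_j$, $h=0$, $\varsigma^2=v$. Its value function is $J_j=\beta\mathcal Gq_j=g_j-q_j$. Its martingale is the sum of $\varsigma B$ and an independent martingale with terminal value $\int_0^Tr_j\,dt$. By (2),

$$\mathbb E\int_0^T(z_t-v)^+dt\le\mathbb E\Big(\int_0^Tr_j\,dt\Big)^2=2\beta\langle q_j,g_j-q_j\rangle\le\tfrac12\beta\gamma\rho^2 .$$

Suppose first that the right side exceeds $\rho\sqrt{v/K}$. Then $v/\beta^2<\gamma^2\rho^2K/4$. Since $\log m\le2\log|\mathcal J|$,

$$\frac{v\log m}{\beta^2}\le\tfrac12\gamma^2\rho^2K\log|\mathcal J| .$$

Otherwise all $m$ models satisfy Assumption 2. Note that $\gamma=\delta^2/(256\kappa)$. For $i\ne j$,

$$\|J_i-J_j\|\ge\delta\rho/2-\sqrt\gamma\rho\ge\delta\rho/4 .$$

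By (5), the risk of $\tilde J$ in each model is at most

$$\kappa\gamma\rho^2/4+\delta^2\rho^2/1024=\delta^2\rho^2/512 .$$

By Markov's inequality, the $J_i$ nearest to $\tilde J$ identifies the model with error probability at most $1/8$. Give $j$ the uniform distribution. Fano's inequality shows that the mutual information between $j$ and the data is at least $\frac78\log m-0.38\ge\frac14\log m$.

The mutual information is at most the largest relative entropy of these models from the model with $r=0$, $h=0$ and the same $\varsigma$. The law of $X$ is common to all of them. Conditioning on $X$ and using the Cameron–Martin formula, this relative entropy is

$$\frac{n_0\|r_j\|^2}{2v}\le\frac{n_0\beta^2\gamma\rho^2}{8v}.$$

Hence $v\log m/\beta^2\le n_0\gamma\rho^2/2$. Take the maximum over $k$. ∎

### Proof of Theorem 4

The second condition on $n$ allows us to apply Theorem 2, in which $N/\gamma=2^{13}\kappa N^2$. By Theorem 3,

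$$\frac{N^2v\,\mathsf H(\gamma)}{\gamma^2n}\le\frac{\rho^2}{2n}\Big(\frac{N^2n_0}\gamma+N^2K\log|\mathcal J|\Big)\le C\rho^2 .\qquad∎$$

### Proof of Theorem 5

On $L^2(dt\,\mu_t(dx))$, the operator $\mathcal G$ has kernel $1_{s<t}\,p_{s,t}(x,y)$. Write $\mathcal G=\mathcal G_1+\mathcal G_2$ according to whether $t-s<\tau$ or $t-s\ge\tau$.

The density $p_{s,t}$ integrates to one in each variable, so Schur's test gives $\|\mathcal G_1\|\le\tau$. Its contribution to $\omega$ is at most $\tau\sqrt{2\log|\mathcal D|}\le2\tau\sqrt{\log|\mathcal J|}$. Since $\mathcal D$ lies in the unit ball, the contribution of $\mathcal G_2$ is at most its Hilbert–Schmidt norm. By (6),

$$\omega^2\le8\tau^2\log|\mathcal J|+2C_*T\int_\tau^Ts^{-Q/2}ds .$$

Take $\tau=T(2\log|\mathcal J|)^{-2/(Q+2)}$. ∎

### Proof of Theorem 6

Constants here depend on $d$ and $\alpha$. For bounded measurable drift, the transition density has two-sided Gaussian bounds (Aronson, 1968). On the torus it is therefore at most $C(t-s)^{-d/2}$, and the marginal densities lie in $[c,C]$. So (6) holds with $Q=d$. Also, $z=|\nabla J|^2+\varsigma^2\le C$.

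Put $\rho=n^{-\alpha/(2\alpha+d-2)}$. Let $\mathcal J$ be a $\rho$-net of the Hölder ball in the supremum norm, with the standard entropy bound $\log|\mathcal J|\le C\rho^{-(d+2)/\alpha}$. Then $A\le\rho^2$, and Theorem 5 gives $\omega^2/n\le C\rho^2$.

For $g\in\mathcal J-\mathcal J$, interpolation gives $\|g(t,\cdot)\|_\infty\le C\|g(t,\cdot)\|_{L^2}^{2\alpha/(2\alpha+d)}$. By Jensen's inequality, $\int_0^1g^2dt\le C\|g\|^{4\alpha/(2\alpha+d)}$. Hence Assumption 1 holds with $K=C\rho^{-2d/(2\alpha+d)}$.

The product $K\log|\mathcal J|$ is polynomially smaller than $n$ when

$$\frac{2d}{2\alpha+d}+\frac{d+2}\alpha<\frac{2\alpha+d-2}\alpha ,$$

that is, when $\alpha^2>2\alpha+d$. Theorem 1 with $\varepsilon=1$ and $N\le C\log n$ gives the upper bound for large $n$. Smaller $n$ are covered by enlarging the constant.

For the lower bound, take $b=0$, $h=0$ and $\varsigma=1$. Let $s$ be of order $n^{-1/(2\alpha+d-2)}$. Place order $s^{-(d+2)}$ disjoint smooth bumps in $(0,1)\times\mathbb T^d$, each of duration $s^2$, width $s$ and height $cs^\alpha$. Every signed sum $J$ of these bumps lies in the Hölder ball, and it is the value function for $r=-\partial_tJ-\frac12\Delta J$.

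Changing one sign changes the law of the data by relative entropy at most $Cn\,s^{2\alpha-4}s^{d+2}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator misses a constant fraction of the signs on average. Its risk is at least $cs^{2\alpha}$. ∎

### Proof of Proposition 2

For a symmetric positive definite $\Sigma$, let $\xi$ solve $\dot\xi=\phi-\Sigma^{-1}\xi$ with $\xi_0=0$. Then $\|\xi\|^2\le T^2L$. The map

$$\Sigma\mapsto\Big(4\,\mathbb E\int_0^T\xi\xi^\top dt+\frac\epsilon LI\Big)^{1/2}$$

is continuous and preserves the compact convex set $\{\sqrt{\epsilon/L}\,I\preceq\Sigma\preceq\sqrt{4T^2L+\epsilon/L}\,I\}$. Brouwer's theorem gives a fixed point. Put $\Lambda=\Sigma^{-1}$.

*Approximation factor.* For every vector $a$, we have $\|a^\top w-a^\top\phi\|=\|a^\top\Lambda\xi\|\le|a|/2$. Hence $\Gamma$ is invertible, and its inverse has operator norm at most 2. Also, the angle between $a^\top w$ and $a^\top\phi$ is at most $\pi/6$. So the projection of $a^\top w$ onto the features has squared norm

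$$|\Gamma^\top a|^2\ge\tfrac34\|a^\top w\|^2 .$$

It follows that $y=\Gamma^{-1}w-\phi$, which is orthogonal to $\phi$, has Gram matrix at most $I/3$. Let $\theta_*^\top\phi$ be the projection of $J$, with residual $e$. Then $\theta-\theta_*=\langle y,e\rangle$, so $|\theta-\theta_*|^2\le\|e\|^2/3$.

*Variance.* Let $\bar\xi$ be the projection of $\xi$ onto $\mathcal S^L$. By (2), $\bar\xi=\mathcal G^*(\phi-\Lambda\bar\xi)$. Take the inner product with $\bar\xi$ and apply the positivity in (2) to $\Lambda^{1/2}\bar\xi$. This gives $\|\bar\xi\|\le\|\mathcal G^*\phi\|$.

Integrating $\frac12\frac d{dt}(\xi^\top\Sigma\xi)=\xi^\top\Sigma\phi-|\xi|^2$ gives

$$\|\xi\|^2\le\|\bar\xi\|\,\|\Sigma\phi\|\le\|\mathcal G^*\phi\|\sqrt{4\|\xi\|^2+\epsilon}.$$

Therefore $\|\xi\|^2\le4\|\mathcal G^*\phi\|^2+\epsilon/4$. Finally, $\|\Gamma^{-1}\xi\|^2\le4\|\xi\|^2$. ∎
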